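Claude

*Autonomous unpublished manuscript*

УДК 519.21

# A FIRST-MOMENT PROOF OF CONVERGENCE FOR THE STOCHASTIC OPTIMIZATION PROCEDURE WITH MARKOV SWITCHING

We give a short proof, without martingale theory, of the Khimka–Chabanyuk convergence theorem for the continuous stochastic optimization procedure in a uniformly ergodic Markov environment. The theorem is false as printed. We prove it, under standard regularity assumptions, with two conditions that the original argument uses without stating: the gain is square integrable, and the time derivative of the fluctuation term has an integrable bound. Convergence with probability 1 then holds for every value of the time-scale parameter, not only for small ones.

2000 *Mathematics Subject Classification:* 60J25, 62L20.

**Introduction.** Kiefer and Wolfowitz [1] introduced a finite-difference search for the maximum of a regression function. Nevelson and Khasminskii [2] studied its continuous version by means of stochastic Lyapunov functions. Khimka and Chabanyuk [3] treated a regression function that depends on a Markov environment. They compute the generator of the coupled process, solve a singular perturbation problem to obtain a perturbed Lyapunov function, and apply a convergence theorem from [2], which rests on supermartingale convergence. Later proofs for related schemes also use martingale convergence, together with cycles of stopping times [4] or with a corrected Lyapunov function [5].

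Here we show that a bound on one expectation is enough. Fubini's theorem and Gronwall's inequality give $E\int_0^\infty a(t)V(u(t))\,dt<\infty$, where $a$ is the gain and $V$ is the Lyapunov function. Near the maximum point the procedure moves with speed $O(a(t))$, and this forces $V(u(t))\to0$ along almost every path. The proof needs no generator of the coupled process, perturbed Lyapunov function, stopping time or stochastic convergence theorem.

Both ingredients have predecessors. Summation by parts against the potential of a Markov chain is classical [6], and its use for bounds in the mean is reviewed in [5]. The last step is a form of Barbalat's lemma. A discrete version appears in [7] and is applied to stochastic algorithms in [8]; a related crossing argument appears in [9]. Our contribution is to combine the two under the conditions of [3]. The statement in [3] must first be corrected, as explained in Section 2.

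**1. Problem definition and notation.** Let $x(t)$, $t\ge0$, be a jump Markov process on $(X,\mathbf X)$ with bounded generator $Q$, semigroup $P_t$ and stationary distribution $\pi$. Put $\Pi f=\int_X f\,d\pi$. The process is uniformly ergodic, that is, $\|P_t-\Pi\|\le Me^{-\lambda t}$ on bounded measurable functions for some $M,\lambda>0$. Its potential is
$$R_0=\Pi-(\Pi+Q)^{-1}=\int_0^\infty(P_t-\Pi)\,dt,\qquad \kappa:=\|R_0\|.$$
The integral representation gives
$$\int_0^\tau P_rf\,dr=R_0f-P_\tau R_0f\qquad\text{whenever }\Pi f=0. \tag{1}$$

Fix $\varepsilon>0$ and write $x_t=x(t/\varepsilon)$. For a regression function $C(u,x)$, $u\in R^d$, the procedure is
$$\dot u(t)=a(t)\nabla_bC(u(t),x_t),\qquad \nabla_bC(u,x)=\left\{\frac{C(u+b(t)e_i,x)-C(u-b(t)e_i,x)}{2b(t)}\right\}_{i=1}^d. \tag{2}$$
A prime denotes the gradient in $u$, and products of vectors are scalar products. Put
$$C(u)=\int_XC(u,x)\,\pi(dx),\qquad \widetilde C(u,x)=C(u,x)-C(u),$$
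and let $u_0$ be the maximum point of $C(u)$.

The following regularity assumptions, which [3] does not spell out, are in force throughout.

- The Lyapunov function $V\in C^2(R^d)$ vanishes at $u_0$, is positive elsewhere, and tends to infinity as $|u|\to\infty$.
- The functions $a$ and $b$ are positive and locally absolutely continuous on $[0,\infty)$.
- The function $C(u,x)$ is measurable in $x$ and continuously differentiable in $u$. For $u$ in compact sets, $C$, $C'$ and $\nabla_bC$ are bounded uniformly in $x$ and $t$. For $\nabla_bC$ this is automatic when the step $b(t)$ is bounded.

The *fluctuation term* is
$$H(t,u,x)=a(t)\nabla_b\widetilde C(u,x)V'(u).$$
It satisfies $\Pi H(t,u,\cdot)=0$.

**2. The convergence of the procedure.** The cases $k=1$ and $k=2$ below correspond to Theorems 1 and 2 of [3], and C1–C5 are the conditions stated there.

**Theorem 1.** *Let $k\in\{1,2\}$, and suppose that, with positive constants $c_0,\dots,c_3$,*

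*C1:* $C'(u)V'(u)\le-c_0V(u)$;

*C2:* $|V'(u)|\le c_1(1+V(u))$;

*C3:* $|\nabla_bC(u,x)R_0[\nabla_b\widetilde C(u,x)V'(u)]'|\le c_2(1+V(u))$;

*C4:* $|\nabla_bC(u)-C'(u)|\le c_3b^k(t)$;

*C5:* $\int_0^\infty a(t)\,dt=\infty$ *and* $\int_0^\infty a(t)b^k(t)\,dt<\infty$;

*C6:* $\int_0^\infty a^2(t)\,dt<\infty$, *and there is $\gamma\in L^1(0,\infty)$ such that $|\partial_tH(t,u,x)|\le\gamma(t)(1+V(u))$ for almost all $t$ and all $u,x$.*

*Then, for every $\varepsilon>0$ and every initial value $u(0)\in R^d$, the solution of (2) exists for all $t\ge0$ and tends to $u_0$ with probability 1.*

Condition C6 is not printed in [3], but the argument there needs both of its parts. First, the error term in inequality (7) of [3] has the coefficient $\varepsilon a^2(t)$, which must be integrable for the theorem from [2] to apply. Second, the perturbed function of [3] is $V+\varepsilon R_0H$, so its drift contains $\varepsilon R_0\partial_tH$. Lemma 2 of [3] omits this term. Since $Q$ and $R_0$ are bounded, the second part of C6 says exactly that the omitted term is bounded by an integrable multiple of $1+V$.

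Section 5 shows that the theorem is false without C6.

**3. The properties of the fluctuation term.** Put
$$v(t)=V(u(t)),\qquad \beta(t)=c_1c_3a(t)b^k(t),\qquad \delta(t)=\int_t^\infty\gamma(s)\,ds.$$
By C1, C2 and C4, along every path and for almost all $t$,
$$\dot v(t)\le-c_0a(t)v(t)+\beta(t)(1+v(t))+H(t,u(t),x_t). \tag{3}$$

**Lemma 1.** *We have $|H(t,u,x)|\le\delta(t)(1+V(u))$. The solution of (2) is global, and on each finite time interval it stays in a nonrandom compact set.*

*Proof.* Since $\int a^2<\infty$, there are $t_n\to\infty$ with $a(t_n)\to0$. Then $H(t_n,u,x)\to0$ for fixed $u,x$, and integrating $\partial_tH$ from $t$ to $t_n$ gives the first claim. Now (3) yields $\dot v\le(\beta+\delta(0))(1+v)$. The second claim follows, because the sublevel sets of $V$ are compact. □

In particular, $m(t)=E(1+v(t))$ is locally bounded.

**Lemma 2.** *For $0\le T\le t$,*
$$E\int_T^tH(r,u(r),x_r)\,dr\le\varepsilon\kappa\,\delta(T)\big(m(T)+m(t)\big)+\varepsilon\int_T^t\big(\kappa\gamma(s)+c_2a^2(s)\big)m(s)\,ds. \tag{4}$$

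*Proof.* Let $f(y)$, $y\in X$, be a bounded random function with $\Pi f=0$, determined by the path up to time $s\le t$. The Markov property and (1) give
$$E\int_s^tf(x_r)\,dr=\varepsilon E\big[R_0f(x_s)-R_0f(x_t)\big]. \tag{5}$$
Put $g_r(y)=H(r,u(r),y)$. Then $g_r=g_T+\int_T^r\dot g_s\,ds$, where
$$\dot g_s(y)=\partial_sH(s,u(s),y)+a(s)\nabla_bC(u(s),x_s)H'(s,u(s),y).$$
Both $g_s$ and $\dot g_s$ have $\pi$-mean zero and are determined by the path up to time $s$. By Lemma 1, on $[T,t]$ they are bounded by a nonrandom multiple of the integrable function $1+|\dot a(s)|+|\dot b(s)|$.

Apply (5) to $f=g_T$ and to each $f=\dot g_s$, and add the results using Fubini's theorem:
$$E\int_T^tg_r(x_r)\,dr=\varepsilon E\Big[R_0g_T(x_T)-R_0g_t(x_t)+\int_T^tR_0\dot g_s(x_s)\,ds\Big].$$
Lemma 1 bounds the first two terms, since $\delta(t)\le\delta(T)$. By C6 and C3, $|R_0\dot g_s(x_s)|\le(\kappa\gamma(s)+c_2a^2(s))(1+v(s))$. This proves (4). □

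**4. Proof of the theorem.** Choose $T$ with $\varepsilon\kappa\delta(T)\le1/2$. The function $\rho=\beta+\varepsilon\kappa\gamma+\varepsilon c_2a^2$ is integrable by C5 and C6. Integrate (3) over $[T,t]$, take expectations and use (4):
$$\tfrac12m(t)+c_0E\int_T^ta(s)v(s)\,ds\le\tfrac32m(T)+\int_T^t\rho(s)m(s)\,ds.$$
By Gronwall's inequality, $m(t)\le3m(T)\exp(2\int_T^\infty\rho)$. Hence the right-hand side is bounded in $t$, and
$$\int_0^\infty a(s)v(s)\,ds<\infty\qquad\text{with probability }1. \tag{6}$$

Fix a path satisfying (6). Let $K$ bound $|\nabla_bC(u,x)V'(u)|$ for $u$ in the compact set $\{V\le1\}$, so that $\dot v\le Ka$ wherever $v<1$. The locally absolutely continuous function $z=\min(v,1)^2$ then satisfies $\dot z\le2Kav$ almost everywhere. Thus
$$z(t)+2K\int_t^\infty a(s)v(s)\,ds$$
is nonnegative and nonincreasing, so $z(t)$ has a limit. A positive limit would contradict (6), because $\int a=\infty$. Therefore $v(t)\to0$, that is, $u(t)\to u_0$. □

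**5. Remarks on condition C6.** Nothing in this section is used in the proof above.

**Example 1** (square integrability cannot be omitted). Let $x(t)$ switch between $-1$ and $1$ at rate 1, and take
$$C(u,x)=xu-u^2/2,\qquad V(u)=u^2,\qquad a=1,\qquad b=e^{-t}.$$
Then $\nabla_bC(u,x)=x-u$ and $R_0x=x/2$. The left-hand side of C3 equals $|x-u|$, and C1–C5 hold for both values of $k$. Also $\partial_tH=0$.

For every $\varepsilon$, almost surely, $x_t$ is constant on arbitrarily late intervals $[s,s+1]$. On each of them $|u(s+1)-e^{-1}u(s)|=1-e^{-1}$. Hence $u(t)$ does not tend to $u_0=0$.

**Example 2.** The printed statement remains false if every $C(\cdot,x)$ is required to have its maximum at $u_0$. Let $x(t)\in\{\pm e_1,\pm e_2\}\subset R^2$ turn counterclockwise through a right angle at rate 1. Let $\chi$ be smooth, with $\chi(0)=0$, $\chi'>0$ on $[0,1/16)$ and $\chi=1$ on $[1/16,\infty)$. Take
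$$C(u,x)=-\chi(|u|^2)\big(1+(1-u\cdot x)^2\big),\qquad V(u)=|u|^2,\qquad a=e^t,\qquad b=e^{-2t}/4.$$
Each $C(\cdot,x)$ has its unique maximum at $0$ and has bounded second and third derivatives. Moreover, $C(u)=-\chi(|u|^2)(2+|u|^2/2)$. Hence C1–C5 hold.

For $|u|\ge1/2$, equation (2) reads $\dot u=2a(1-u\cdot x)x$. Start at $u(0)=(1,1)$. During a sojourn in state $x$, the coordinate orthogonal to $x$ is frozen. If $\int a\ge1$ over that sojourn, it ends with $u\cdot x\ge1-2e^{-2}>1/2$. By induction, $|u(t)|\ge1/2$ for all $t$, provided that $\int a\ge1$ over every sojourn.

This event has positive probability for every $\varepsilon$. Indeed, with positive probability there is no jump in $[0,T]$, where $T\ge1$. Independently of this, the expected number of jump times $s>T$ followed by another jump within time $e^{-s}$ is at most $\varepsilon^{-2}e^{-T}$, which is less than 1 for large $T$.

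**Remark 1.** Suppose that $a$ is nonincreasing, $b$ is bounded, and
$$|\widetilde C'(u+w,x)|\,|V'(u)|\le c(1+V(u))\qquad\text{for }|w|\le\sup b.$$
Direct differentiation gives the derivative bound in C6 with $\gamma=\mathrm{const}\,(|\dot a|+a|\dot b|/b)$. Under this growth condition, C6 therefore holds for the usual choices $a=(1+t)^{-\alpha}$, $b=(1+t)^{-\theta}$ with $1/2<\alpha\le1$ and $\theta>0$.

**Remark 2.** We do not know whether the second part of C6 can always be dropped. It can be dropped if $h_t(u,x)=\nabla_{b(t)}\widetilde C(u,x)V'(u)$ satisfies
$$|h_t(u,x)|+|\nabla_{b(s)}C(u,x)\,h_t'(u,y)|\le c(1+V(u))\qquad\text{for all }s,t,u,x,y. \tag{7}$$
For instance, (7) holds when $C'(\cdot,x)$ is globally Lipschitz uniformly in $x$, the functions $b$ and $V''$ are bounded, and $V(u)\ge c'|u-u_0|^2$ with $c'>0$.

Under (7) we have $|H|\le ca(1+V)$, so the second claim of Lemma 1 persists. In place of Lemma 2 we condition on the past, in the spirit of [10]. Write
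$$h_r(u(r),y)=h_r(u(0),y)+\int_0^ra(s)\nabla_{b(s)}C(u(s),x_s)\,h_r'(u(s),y)\,ds.$$
Every term has $\pi$-mean zero in $y$. The Markov property and uniform ergodicity give
$$|Eh_r(u(r),x_r)|\le cM\Big(e^{-\lambda r/\varepsilon}m(0)+\int_0^re^{-\lambda(r-s)/\varepsilon}a(s)m(s)\,ds\Big).$$
Put $\bar a(s)=\int_0^\infty e^{-\lambda r/\varepsilon}a(s+r)\,dr$. Multiplying by $a(r)$ and integrating, we obtain
$$E\int_0^tH(r,u(r),x_r)\,dr\le cM\Big(\bar a(0)m(0)+\int_0^ta(s)\bar a(s)m(s)\,ds\Big).$$
Since $\|\bar a\|_{L^2}\le\varepsilon\lambda^{-1}\|a\|_{L^2}$, the product $a\bar a$ is integrable. The argument of Section 4 now applies with $T=0$ and with this bound in place of (4).

## REFERENCES

1. Kiefer J., Wolfowitz J. *Stochastic estimation of the maximum of a regression function*// Ann. Math. Statist. – 1952. – V.23, №3. – P. 462–466.
2. Nevelson M.B., Khasminskii R.Z. Stochastic Approximation and Recursive Estimation. – Nauka, Moscow, 1972.
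3. Khimka U.T., Chabanyuk Ya.M. *Stochastic optimization procedure convergence with Markov switching in the averaging scheme*// Mat. Stud. – 2010. – V.34, №1. – P. 101–105.
4. Sirignano J., Spiliopoulos K. *Stochastic gradient descent in continuous time*// arXiv:1611.05545.
5. Liu X., Xie Z., Zhang S. *Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift*// arXiv:2605.07104.
6. Benveniste A., Métivier M., Priouret P. Adaptive Algorithms and Stochastic Approximations. – Springer, Berlin, 1990.
7. Alber Ya.I., Iusem A.N., Solodov M.V. *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*// Math. Program. – 1998. – V.81. – P. 23–35.
8. Mairal J. *Stochastic majorization-minimization algorithms for large-scale optimization*// Advances in Neural Information Processing Systems. – 2013. – V.26.
9. Bertsekas D.P., Tsitsiklis J.N. *Gradient convergence in gradient methods with errors*// SIAM J. Optim. – 2000. – V.10, №3. – P. 627–642.
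10. Srikant R., Ying L. *Finite-time error bounds for linear stochastic approximation and TD learning*// Proc. Conference on Learning Theory. – 2019.
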